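# The Dimension of a C-Collection Bounds the Regret of Mixed Policy Scopes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that optimizes over a mixed policy scope must learn a collection of c-factors. Zhang and Bareinboim remove the identifiable members of this collection to shrink their canonical models, but their regret bounds still charge for every scope and every table entry. We ask whether the removed factors must be paid for. For a known causal diagram over finite domains, we give a graphical count $d$ of the free parameters of a c-collection. It is unchanged by reduction, is at most the table size of the minimal reduction, and can be exponentially smaller. Up to logarithms and factors polynomial in the number of variables, we prove two regret bounds with no factor for the number of scopes. Thompson sampling has Bayesian regret $d\sqrt T$ for every prior and horizon. A new elimination algorithm has regret $\sqrt{dT}$ on models with a positivity margin, after a burn-in that depends on the margin and is exponential in the number of variables. Every diagram has a one-action extension on which this second rate is optimal, up to a factor polynomial in the number of variables and the domain size. We do not claim computational efficiency.

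## 1 Introduction

A clinician who designs a regimen decides which treatments to control and which measurements to consult. Each such decision is a policy scope, and the list of admissible decisions is a mixed policy scope [2]. All scopes act on the same system, so an experiment under one of them is informative about the others.

Zhang and Bareinboim [1] describe this shared information by a *c-collection*, the set of c-components whose c-factors determine the values of all policies. Their algorithms CAUSAL-UCB\* and CAUSAL-TS\* have regret $\tilde O(\Delta\sqrt{|\mathbb S|T})$. Here $|\mathbb S|$ is the number of scopes, and $\Delta^2$ is at least the total size of the c-factor tables of any one scope. They also show that deleting identifiable c-factors leads to a unique *minimal reduction*, which they use to parameterize the model with fewer latent states.

The reduction does not appear in their regret bounds. This suggests a question: **does a learner have to pay for the c-factors that the reduction removes?**

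Identifiability alone does not settle this. The identification formulas divide by small probabilities, and the experiment that would identify a factor may be too costly to run often. Moreover, the relations between factors are nonlinear, so linear bandit methods do not apply directly.

Under positivity and for long horizons, we show that the removed factors cost at most a factor polynomial in the number of variables. The same holds for the redundant entries of the factors that remain. Our contributions are the following.

1. We define the dimension $d$ of a c-collection and show that reduction preserves it (Sec. 2).
2. We bound the Bayesian regret of CAUSAL-TS\* by a polynomial in $d$, with no positivity assumption. On some diagrams this improves the bound of [1] exponentially (Sec. 3.1).
3. We obtain regret of order $\sqrt{dT}$ under positivity, after a burn-in (Sec. 3.2). The key is that the second-order expansion of a c-collection spans only $c^2d$ dimensions, where $c$ is the size of the largest c-component. A general $d$-parameter model can require order $d^2$.
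4. We prove a corresponding lower bound for a one-action extension of every diagram (Sec. 3.3).

Proofs are in Appendix A, and earlier work is discussed in Appendix B.

### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram on a set $\mathbf V$ of $n$ variables. Variable $V$ has domain $\Omega_V=\{0,\dots,k_V-1\}$, where $2\le k_V\le k$. A structural causal model (SCM) $M$ sets $V=f_V(PA_V,U_V)$. Its exogenous variables are independent and have unrestricted domains. Two variables share an exogenous parent only if a bidirected edge joins them.

For $R\subseteq\mathbf V$, let $Pa(R)$ consist of $R$ and its parents. A *sink* of $R$ is a member with no child in $R$, and $H(R)$ is the set of sinks. A *c-component* is a nonempty set connected by its own bidirected edges. The *components* of $R$ are its maximal c-components.

The *c-factor* of $R$ is the table
$$Q[R](x)=P\big(f_V(x_{PA_V},U_V)=x_V\text{ for all }V\in R\big),\qquad x\in\Omega_{Pa(R)},$$
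with $Q[\emptyset]=1$. It satisfies two identities [3]:
$$\sum_{x_h}Q[R]=Q[R\setminus h]\quad\text{for }h\in H(R),\tag{1}$$
$$Q[R]=\prod_{D\text{ a component of }R}Q[D].\tag{2}$$
Let $\prec$ be a topological order. If $Q[R]>0$ and $D$ is a component of $R$, then (2) gives
$$Q[D]=\prod_{V\in D}Q[R_{\preceq V}]\big/Q[R_{\prec V}].\tag{3}$$
By (1), each table on the right is a marginal of $Q[R]$.

A *policy scope* $\mathcal S$ lists actions $X$, other than the reward variable $Y$, and a context for each. Replacing the edges into each action by arrows from its context must give an acyclic diagram $\mathcal G_{\mathcal S}$. A policy $\pi$ gives a conditional distribution $\pi_X$ for each action. The uniformly random policy is $u_{\mathcal S}$.

Let $\mathbf V_{\mathcal S}$ consist of $Y$ and its ancestors in $\mathcal G_{\mathcal S}$. Let $\mathbb C_{\mathcal S}$ be the components of its non-action variables. The law of $\mathbf V_{\mathcal S}$ under $do(\pi)$ is
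$$P^\pi=\prod_{C\in\mathbb C_{\mathcal S}}Q[C]\prod_{\text{actions }X\in\mathbf V_{\mathcal S}}\pi_X.\tag{4}$$
Fix a topological order of each $\mathcal G_{\mathcal S}$. For $V\in C\in\mathbb C_{\mathcal S}$, (1) and (4) give
$$P^\pi(x_V\mid x_{\prec V})=Q[C_{\preceq V}]\big/Q[C_{\prec V}].\tag{5}$$
The right side does not depend on $\pi$ or on variables outside $Pa(C)$.

A *mixed policy scope* $\mathbb S$ is a set of scopes, and its *c-collection* is $\mathbb C=\bigcup_{\mathcal S\in\mathbb S}\mathbb C_{\mathcal S}$. In episode $t$ the agent chooses a scope $\mathcal S$ and a policy $\pi_t$ for it, and observes a draw of $\mathbf V_{\mathcal S}$. The reward is a known function of $Y$ with values in $[0,1]$, and $\mathrm{val}_M(\pi)$ is its mean. The regret is
$$R(T,M)=\mathbb E\sum_{t\le T}\Big(\max_\pi\mathrm{val}_M(\pi)-\mathrm{val}_M(\pi_t)\Big),$$
and $R(T,\rho)$ is its average over a prior $\rho$. Since (4) is multilinear in the decision rules, some deterministic policy is optimal.

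We use four size parameters:
$$c=\max_{C\in\mathbb C}|C|,\quad m=\max_{\mathcal S}|\mathbb C_{\mathcal S}|,\quad J=\sum_{C\in\mathbb C}|\Omega_{Pa(C)}|,\quad K=\sum_{C\in\mathbb C}|\Omega_{Pa(C)\setminus C}|.$$
Note that $c,m\le n$ and $\log J\le n\log(2k)$.

We index the $J$ table entries by $j=(C,x)$ and write $q_j=Q[C](x)$. For a policy $\pi$ of scope $\mathcal S$, put $p_j^\pi=P^\pi(Pa(C)=x)$ if $C\in\mathbb C_{\mathcal S}$, and $p_j^\pi=0$ otherwise. The definitions give
$$p_j^\pi\le q_j,\qquad\sum_jp_j^\pi\le m,\qquad\sum_jq_j=K.\tag{6}$$

## 2 The Dimension of a C-Collection

A subcollection $\mathbb C^*\subseteq\mathbb C$ is a *reduction* if its c-factors determine those of $\mathbb C$ among SCMs with positive c-factors. Reduction deletes whole tables. We obtain a finer description by first adding the tables that can be computed from $\mathbb C$ and then deleting individual entries.

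**Definition 1.** A set is *derived* from $R$ if it results from zero or more steps, each of which deletes a sink or a whole component of the current set. Let $\mathcal R$ be the family of nonempty sets derived from members of $\mathbb C$. The *closure* $\overline{\mathbb C}$ consists of the c-components in $\mathcal R$.

**Definition 2.** An entry $(R,x)$ is *free* if $x_h\ne0$ for every sink $h$ of $R$. The number of free entries of $R$, and the *dimension* of $\mathbb C$, are
$$b(R)=\prod_{h\in H(R)}(k_h-1)\prod_{V\in Pa(R)\setminus H(R)}k_V,\qquad d=d(\mathbb C)=\sum_{C\in\overline{\mathbb C}}b(C).$$

Clearly $K\le d$. Let $\theta(M)\in[0,1]^d$ list the free entries of the c-factors in $\overline{\mathbb C}$. The next result justifies the word dimension. For a single observational distribution, the count is due to Evans and Richardson [4], and its exactness to Evans [5].

**Proposition 1.**

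(a) Every entry of $Q[R]$, for $R\in\mathcal R$, is a polynomial in $\theta$. For any two SCMs, $|Q[R]-Q'[R]|\le k^{2|R|}\|\theta-\theta'\|_\infty$.

(b) The vectors $\theta(M)$ of SCMs with positive c-factors include an open subset of $\mathbb R^d$.

**Proposition 2.** Every reduction $\mathbb C^*$ of $\mathbb C$, including the minimal one, satisfies
$$d(\mathbb C)=d(\mathbb C^*)\le\sum_{C\in\mathbb C^*}|\Omega_{Pa(C)}|.$$

In particular $d\le J\le\Delta^2|\mathbb S|$. The gap can be exponential. In both examples below all variables are binary, and $Y$ has parents $X$ and $Z_0$. There are no other directed edges, and $X$ is the only action.

**Example 1 (path).** Let $Z_0\leftrightarrow Z_1\leftrightarrow\dots\leftrightarrow Z_s$, and let $X$ have context $Z_1,\dots,Z_s$. The collection is already minimal, and $\Delta^2\ge2^{s+1}$. Its closure consists of the intervals of the path and $\{Y\}$. Hence $d=\binom{s+2}2+4$, while $K=5$ and $m=2$.

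**Example 2 (measurement budget).** Let every pair among $Z_0,\dots,Z_s$ be confounded, with $s$ divisible by 3. The agent may use any $2s/3$ of the variables $Z_1,\dots,Z_s$ as context. Then $J\ge\binom s{2s/3}2^{2s/3}\ge3^s/(s+1)$, whereas $d\le2^{s+1}+3$.

## 3 Optimizing Mixed Policy Scopes with Free Entries

### 3.1 Causal Thompson Sampling

In each episode, CAUSAL-TS\* [1] draws an SCM from the posterior and plays an optimal policy for it. We assume exact posterior sampling and a fixed rule for breaking ties.

**Theorem 1.** For every diagram, mixed policy scope, prior $\rho$ and horizon $T$, CAUSAL-TS\* satisfies
$$R(T,\rho)\le4\sqrt{mKT\big(d\log(k^{3n}T)+2\big)}.$$
For each $T$, some algorithm satisfies the same bound on $R(T,M)$ for every SCM $M$.

Since $K\le d$, the bound is $\tilde O(nd\sqrt T)$. In Example 1 it is $O(s\sqrt{T(s+\log T)})$. The bound of [1] for the same algorithm exceeds $2^{s/2}\sqrt T$ there.

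### 3.2 Causal Elimination

To replace $\sqrt{Kd}$ by $\sqrt d$, we would like to treat the c-factors as a linear model near a pilot estimate. The obstacle is the pilot's accuracy. A pilot of $o(\sqrt T)$ episodes typically has error much larger than $T^{-1/4}$. The error of the tangent approximation is then much larger than the target accuracy $T^{-1/2}$.

We therefore keep the second-order terms and treat them as additional linear parameters. The next theorem shows that there are few of them. Hats denote quantities computed in an SCM $\hat M$.

**Theorem 2.** For every SCM $\hat M$ there is a linear subspace $\mathcal L\subseteq\mathbb R^J$ of dimension at most $c^2d$ with the following property. If an SCM $M$ satisfies $|Q[D]-\hat Q[D]|\le\delta\le1$ entrywise for all $D\in\overline{\mathbb C}$, then
$$\min_{l\in\mathcal L}\|q-\hat q-l\|_\infty\le2^c(k+8)^{2c}\delta^3.$$

The proof constructs $\mathcal L$ explicitly. Our algorithm runs phased elimination inside this subspace.

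**Algorithm 1: CAUSAL-ELIM**$(\mathcal G,\mathbb S,T)$

1. Play each $u_{\mathcal S}$ for $N_0=\lceil T^{2/5}\rceil$ episodes. Choose an SCM $\hat M$ that minimizes, to within $1/T$, the largest difference between a probability $\hat P^{u_{\mathcal S}}(v)$ and its empirical frequency.
2. Take $\mathcal L$ from Thm. 2 and let $r=\dim\mathcal L$. Choose $a_j\in\mathbb R^r$ such that $\mathcal L=\{(\hat q_j\,a_j^\top\beta)_j:\beta\in\mathbb R^r\}$. Put $F(\pi)=\sum_j\hat p_j^\pi a_ja_j^\top$. Let $\Pi_1$ contain all deterministic policies of all scopes.
3. For $\ell=1,2,\dots$, set $N_\ell=2^\ell N_0$ and do the following.
   - **Design.** Choose a distribution $\mu$ on $\Pi_\ell$ that maximizes the determinant of
   $$F_\mu=N_0\sum_{\mathcal S}F(u_{\mathcal S})+N_\ell\sum_\pi\mu(\pi)F(\pi).$$
   By Carathéodory's theorem, $\mu$ can be taken to have at most $J+1$ atoms.
   - **Sample.** Play each $u_{\mathcal S}$ for $N_0$ episodes and each $\pi$ for $\lceil N_\ell\mu(\pi)\rceil$ episodes.
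   - **Tabulate.** Let $\alpha=(\mathcal S,C,x)$ range over triples with $C\in\mathbb C_{\mathcal S}$ and $x\in\Omega_{Pa(C)}$. Use only this phase's episodes of scope $\mathcal S$. Let $\hat\nu_\alpha$ be the expected number of them with $Pa(C)=x$ under $\hat M$. Let $\tilde Q_\alpha$ be the product, over $V\in C$, of the empirical frequencies of $x_V$ given the earlier coordinates of $x$.
   - **Fit.** Write $a_\alpha,\hat q_\alpha$ for $a_{(C,x)},\hat q_{(C,x)}$, and compute
   $$F=\sum_\alpha\hat\nu_\alpha a_\alpha a_\alpha^\top,\qquad\hat\beta=F^{-1}\sum_\alpha\hat\nu_\alpha a_\alpha\Big(\frac{\tilde Q_\alpha}{\hat q_\alpha}-1\Big).$$
   Estimate all policy values by substituting $q_j^+=\hat q_j(1+a_j^\top\hat\beta)$ into (4).
   - **Eliminate.** Keep in $\Pi_{\ell+1}$ the policies of $\Pi_\ell$ whose estimate is within $2\varepsilon_\ell$ of the best in $\Pi_\ell$, where $\varepsilon_\ell=3\sqrt{mr\log(2JT/N_\ell)/N_\ell}$.

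The algorithm stops after $T$ episodes. If a step is undefined, it plays arbitrarily from then on.

Call $M$ *$\eta$-positive* if $P^{u_{\mathcal S}}(v)\ge\eta$ for every $\mathcal S\in\mathbb S$ and every $v\in\Omega_{\mathbf V_{\mathcal S}}$.

**Theorem 3.** There is an absolute constant $\kappa$ with the following property. If $M$ is $\eta$-positive and $T\ge(|\mathbb S|k^n/\eta)^\kappa$, then CAUSAL-ELIM satisfies
$$R(T,M)\le\kappa\,c\sqrt{m\,d\,T\log J}.$$

The algorithm does not need to know $\eta$, which affects only the burn-in. By Prop. 2, $d$ may be replaced by the table size of the minimal reduction. This answers the opening question under the stated assumptions. In Example 2, the coefficient of $\sqrt T$ falls from $3^{s/2}$ to $2^{s/2}$, up to factors polynomial in $s$.

### 3.3 A Lower Bound

Let $\mathcal G$ be any diagram, and let $d$ be the dimension of the collection of its components. Fix a topological order. For a variable $W$, let $d_W$ be the sum of $b(D)$ over the sets $D$ in the closure whose last variable is $W$. Some $W$ has $d_W\ge d/n$.

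Form $\mathcal G^W$ by adding a binary action $X$ and a binary reward $Y$ with parents $X$ and $W$. The only scope lets $X$ observe the predecessors of $W$ in $\mathcal G$.

**Theorem 4.** The c-collection of this problem has dimension at most $d+2k$. There is an $\eta>0$ such that, for all sufficiently large $T$, every algorithm has
$$R(T,M)\ge\tfrac1{200}\sqrt{d_WT/k}$$
on some $\eta$-positive SCM $M$ compatible with $\mathcal G^W$.

When $d_W\ge d/n$, Thms. 3 and 4 agree up to a factor polynomial in $n$ and $k$.

The lower bound also shows that the gain in Example 1 cannot come from any bound stated in terms of table sizes. Replacing the path by a complete bidirected graph leaves the c-collection and all table sizes unchanged. Yet Thm. 4, with $W=Z_0$ placed last, then forces regret $\Omega(2^{s/2}\sqrt T)$.

## 4 Conclusions

Equalities among c-factors reduce the cost of online learning as well as the size of the model. The dimension of the c-collection bounds regret polynomially for all SCMs. It gives the rate $\sqrt{dT}$ for positive SCMs at long horizons.

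We have not proved the $\sqrt{dT}$ rate without positivity or before the burn-in. The lower bound concerns the problems $\mathcal G^W$, and particular mixed scopes can be easier than their dimension suggests. CAUSAL-ELIM optimizes over SCMs and over policies, and we give no efficient implementation.

## References

[1] J. Zhang and E. Bareinboim. Online reinforcement learning for mixed policy scopes. *NeurIPS*, 2022.

[2] S. Lee and E. Bareinboim. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*, 2020.

[3] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[4] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.

[5] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.

[6] M. Drton and T. S. Richardson. Binary models for marginal independence. *JRSS B*, 2008.

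[7] C. Kang and J. Tian. Polynomial constraints in causal Bayesian networks. *UAI*, 2007.

[8] S. Lee, J. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

[9] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

[10] F. Lattimore, T. Lattimore and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.

[11] B. Bilodeau, L. Wang and D. M. Roy. Adaptively exploiting d-separators with causal bandits. *NeurIPS*, 2022.

[12] M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

[13] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[14] S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

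[15] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[16] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[17] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[18] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[19] P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.

## A Proofs

### A.1 Free Entries

If $h$ is a sink of $R$ and $x_h=0$, then (1) reads
$$Q[R](x)=Q[R\setminus h](x)-\sum_{v\ne0}Q[R](x^{h\to v}),\tag{7}$$
where $x^{h\to v}$ is $x$ with coordinate $h$ set to $v$. Define the potential
$$\phi(R,x)=|R|+|\{V\in R:x_V=0\}|\le2|R|.$$
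The right side of (7) has at most $k$ terms, each of smaller potential.

**Proof of Prop. 1.** (a) We show by induction on $\phi$ that each entry is a polynomial in $\theta$ and changes by at most $k^\phi\|\theta-\theta'\|_\infty$. A free entry of a c-component is a coordinate of $\theta$. For its other entries, use (7). If $R$ has several components, use (2). The factors lie in $[0,1]$, and their potentials $\phi_i\ge1$ sum to $\phi$, so $\sum_ik^{\phi_i}\le k^\phi$.

(b) List the free entries of $\overline{\mathbb C}$ as $(D_i,x^i)$, for $i\le d$. For $V\in D_i$ choose a value $o^i_V\ne x^i_V$, with $o^i_V=0$ if $V$ is a sink of $D_i$. Put
$$g^i_V(x)=1\{x_{PA_V}=x^i_{PA_V}\}\big(1\{x_V=x^i_V\}-1\{x_V=o^i_V\}\big).$$
Every variable of $Pa(D_i)\setminus H(D_i)$ is a parent of a member of $D_i$. Therefore
$$\psi_i:=\prod_{V\in D_i}g^i_V=1\{x=x^i\text{ on }Pa(D_i)\setminus H(D_i)\}\prod_{h\in H(D_i)}\big(1\{x_h=x_h^i\}-1\{x_h=0\}\big).\tag{8}$$

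For each $i$, choose a bidirected spanning tree of $D_i$ and put a uniform random sign on each tree edge. All signs, over all $i$, are independent exogenous variables. Let $s_V^i$ be the product of the signs of tree $i$ incident to $V$.

Given $t\in\mathbb R^d$, choose numbers $t_{i,V}$ with $|t_{i,V}|=|t_i|^{1/|D_i|}$ and $\prod_{V\in D_i}t_{i,V}=t_i$. Given its parents and the signs, let $V$ take the value $x_V$ with probability
$$\frac1{k_V}\Big(1+\sum_{i:\,V\in D_i}t_{i,V}\,s^i_V\,g^i_V(x)\Big).$$
This is a positive distribution for small $t$, since $g_V^i$ sums to zero over $x_V$.

Multiply these expressions over $V\in R$, expand, and average over the signs. A term survives only if each edge of each tree $i$ has both or neither of its endpoints choosing index $i$. Thus the set of variables choosing $i$ is either empty or all of $D_i$. It follows that
$$Q[R]=|\Omega_R|^{-1}\sum_I\prod_{i\in I}t_i\psi_i,\tag{9}$$
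where $I$ ranges over the index sets whose $D_i$ are pairwise disjoint subsets of $R$.

If $D_l=D_i$, then $\psi_l(x^i)=1\{l=i\}$ by (8). Hence $|\Omega_{D_i}|\theta_i$ equals $t_i$ plus a polynomial in the $t_l$ with $D_l\subsetneq D_i$. The map $t\mapsto\theta$ is triangular and has a polynomial inverse. It therefore maps a small open ball around $0$ onto an open set. ∎

**Proof of Prop. 2.** Suppose that some $C\in\mathbb C$ lies outside the closure of $\mathbb C^*$. By Prop. 1(b), there are two positive SCMs whose vectors $\theta$ differ only in a free entry of $C$. By Prop. 1(a) applied to $\mathbb C^*$, they agree on all c-factors of $\mathbb C^*$. This contradicts the definition of a reduction. So the two closures, and hence the two dimensions, are equal.

On positive SCMs, (1)–(3) express $\theta$ as a smooth function of the entries of the tables in $\mathbb C^*$. The image contains an open subset of $\mathbb R^d$, so there are at least $d$ such entries. ∎

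### A.2 Second-Order Expansion

We first count the parameters contributed by products of two c-factors.

**Lemma 1.** The sets in $\mathcal R$ with exactly two components have at most $\binom c2d$ free entries in total.

*Proof.* We begin with an observation. If $R$ is derived from $E$ and $R\subseteq E'\subseteq E$, then $R$ is derived from $E'$. To see this, intersect every set of the derivation with $E'$. Deleting a sink becomes deleting a sink or doing nothing. Deleting a component becomes deleting some number of components.

*Encoding.* Let $(R,x)$ be a free entry, where $R\in\mathcal R$ has components $D_1,D_2$. Choose an inclusion-minimal $E\in\overline{\mathbb C}$ from which $R$ is derived, and put $B=H(E)\setminus R$.

Each $h\in B$ separates $D_1$ from $D_2$ in the bidirected graph on $E$. Otherwise $R$ would lie in one component of $E\setminus h$. That component belongs to $\overline{\mathbb C}$, and $R$ is derived from it by the observation, contrary to minimality.

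Let $v_1\in D_1$ and $v_2\in D_2$ be the ends of a shortest bidirected path in $E$ between $D_1$ and $D_2$. The interior of this path avoids $R$, and it contains every other vertex that separates $v_1$ from $v_2$. Hence
$$B=\{h\in H(E)\setminus\{v_1,v_2\}:h\text{ separates }v_1\text{ from }v_2\text{ in }E\}.\tag{10}$$

Members of $B$ lie outside $R$ and have no child in $R$, so $B\cap Pa(R)=\emptyset$. Define $x'\in\Omega_{Pa(E)}$ to equal $x$ on $Pa(R)$, $1$ on $B$, and $0$ elsewhere. A sink of $E$ either lies in $B$ or is a sink of $R$, so $(E,x')$ is free. Encode $(R,x)$ by $(E,x',\{v_1,v_2\})$. There are at most $\binom c2d$ possible codes.

*Decoding.* By (10), the code determines $B$. It therefore determines the set $A$ of nonzero coordinates of $x$, and $H(R)\subseteq A\subseteq Pa(R)$.

Suppose that an entry of $R'$ has the same code, so that $R'\subseteq E$ and $H(R')\subseteq A$. Follow a derivation of $R$ from $E$. We claim that the current set always contains $R'$.

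- Suppose a sink $h$ is deleted. Then $h\notin R$ and $h$ has no child in $R$, so $h\notin A$. If $h$ belonged to $R'$, it would be a sink of $R'$ and hence lie in $A$. So $h\notin R'$.
- Suppose a component is deleted. It avoids $R$, so it contains neither $v_1$ nor $v_2$. Every vertex of $R'$ is joined to $v_1$ or $v_2$ by a bidirected path within $R'$. So the component avoids $R'$.

Thus $R'\subseteq R$, and $R'=R$ by symmetry. Finally, $x$ is the restriction of $x'$ to $Pa(R)$. The encoding is injective. ∎

**Proof of Thm. 2.** Let $w$ list the free entries of $Q[R]$ over all $R\in\mathcal R$ with at most two components. By Lem. 1, it has at most $(1+\binom c2)d\le c^2d$ coordinates.

By induction on $\phi$, we define affine functions $A[R](x)$ of $w$, with coefficients depending only on $\hat M$, such that
$$|Q[R](x)-A[R](x)|\le2^c\delta^3(k+8)^{\phi(R,x)}.\tag{11}$$
Put $A[\emptyset]=1$. Suppose first that $R$ has at most two components. If $(R,x)$ is free, take the corresponding coordinate of $w$. Otherwise choose a sink with $x_h=0$ and use (7) with $A$ in place of $Q$. In both cases (11) holds.

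Now suppose that $R$ has components $D_1,\dots,D_s$ with $s\ge3$. Write $\hat Q_i=\hat Q[D_i](x)$, and define at $x$
$$A[R]=\sum_{i<i'}A[D_i\cup D_{i'}]\prod_{l\ne i,i'}\hat Q_l-(s-2)\sum_iA[D_i]\prod_{l\ne i}\hat Q_l+\binom{s-1}2\prod_l\hat Q_l.$$
All sets on the right belong to $\mathcal R$.

Expand $Q[R]=\prod_iQ[D_i]$ in the differences $Q[D_i]-\hat Q_i$, and let $P_0,P_1,P_2$ be its parts of degree $0,1,2$. With $Q$ in place of $A$, the right side of the definition equals
$$\Big[\binom s2P_0+(s-1)P_1+P_2\Big]-(s-2)(sP_0+P_1)+\binom{s-1}2P_0=P_0+P_1+P_2.$$
This is within $2^c\delta^3$ of $Q[R]$.

The coefficients of the $A$-terms have total absolute value at most $\binom s2+s(s-2)\le8^{s-2}$. Each such term has potential at most $\phi-(s-2)$. Now (11) follows from
$$1+8^{s-2}(k+8)^{\phi-s+2}\le(k+8)^\phi.$$

Restrict $A$ to the $J$ entries of $\mathbb C$, and let $\mathcal L$ be the range of its linear part. Taking $M=\hat M$ and $\delta=0$ in (11) shows that $A(\hat w)=\hat q$. So $A(w)-\hat q\in\mathcal L$, and (11) proves the theorem. ∎

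### A.3 Regret of CAUSAL-TS\*

Write $\mathrm{Hel}^2(P,P')=\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$. This is at most $\mathrm{KL}(P\|P')$. For SCMs $M,M'$, put $\omega_j=|1-\sqrt{q'_j/q_j}|$, with $\omega_j=0$ if $q_j=0$. The weights $p_j^\pi$ below are computed in $M$.

**Lemma 2.** For every policy $\pi$,
$$|\mathrm{val}_{M'}(\pi)-\mathrm{val}_M(\pi)|\le2\sum_jp_j^\pi\omega_j,\qquad\sum_jp_j^\pi\omega_j^2\le2m\,\mathrm{Hel}^2(P_M^\pi,P_{M'}^\pi).$$

*Proof.* Take expectations under $P_M^\pi$, and let $L_C=Q'[C]/Q[C]$ for $C\in\mathbb C_{\mathcal S}$. The total variation distance between the two laws is
$$\mathbb E\Big(1-\prod_CL_C\Big)_+\le\sum_C\mathbb E(1-L_C)_+\le2\sum_C\mathbb E|1-\sqrt{L_C}|.$$
This proves the first bound.

For the second, fix $C$ and put $a=\sqrt{L_C}$ and $a'=\prod_{D\ne C}\sqrt{L_D}$. Replacing any of the factors in (4) by those of $M'$ gives a probability distribution, as one sees by summing in reverse topological order using (1). Hence $a^2$, $a'^2$ and $(aa')^2$ all have mean at most $1$.

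Since $\mathbb E[aa']=1-\mathrm{Hel}^2/2$, both $\mathbb E(a-a')^2$ and $\mathbb E(1-aa')^2$ are at most $\mathrm{Hel}^2$. If $a$ and $a'$ lie on opposite sides of $1$, then $|1-a|\le|a-a'|$. Otherwise $|1-a|\le|1-aa'|$. So $\mathbb E(1-a)^2\le2\,\mathrm{Hel}^2$, and we sum over $C$. ∎

**Proof of Thm. 1.** Condition on the history $\mathcal H_t$. The true model $M$ and the sampled model $M'$ are independent draws from the posterior, and $\pi_t$ is optimal for $M'$. By Lem. 2, the expected regret of episode $t$ is
$$\mathbb E[\mathrm{val}_{M'}(\pi_t)-\mathrm{val}_M(\pi_t)]\le2\,\mathbb E\sum_jp_j^{\pi_t}\omega_j.$$

Fix $M$ and let $\bar p_j=\mathbb E_{M'}p_j^{\pi_t}$. By (6), $\mathbb E_{M'}(p_j^{\pi_t})^2\le q_j\bar p_j$. Applying Cauchy–Schwarz twice gives
$$\mathbb E_{M'}\sum_jp_j^{\pi_t}\omega_j\le\sum_j\sqrt{q_j\bar p_j\,\mathbb E_{M'}\omega_j^2}\le\Big(K\sum_j\bar p_j\,\mathbb E_{M'}\omega_j^2\Big)^{1/2}.$$
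Let $\pi$ be a copy of $\pi_t$ that is independent of $M$ and $M'$. By Lem. 2, the last sum is at most $2m\,\mathbb E_{M',\pi}\mathrm{Hel}^2(P_M^\pi,P_{M'}^\pi)$.

Let $\bar P^\pi$ be the posterior mean of $P^\pi_M$. Independent copies $\xi,\xi'$ of a random vector satisfy $\mathbb E\|\xi-\xi'\|^2\le2\mathbb E\|\xi-z\|^2$ for every fixed $z$. Therefore
$$\mathbb E\,\mathrm{Hel}^2(P_M^\pi,P_{M'}^\pi)\le2\,\mathbb E\,\mathrm{KL}(P_M^\pi\|\bar P^\pi).$$
Averaged over histories, the expected divergence on the right is the mutual information $I_t=I(M;O_t\mid\pi_t,\mathcal H_t)$, where $O_t$ is the observation. Jensen's inequality now yields
$$R(T,\rho)\le4\Big(mKT\sum_tI_t\Big)^{1/2}.$$

It remains to bound $\sum_tI_t$. Divide $[0,1]$ into $k^{3n}T$ equal intervals, and let $\Theta$ be the cell of the product grid that contains $\theta(M)$. By the chain rule,
$$\sum_tI(\Theta;O_t\mid\pi_t,\mathcal H_t)\le d\log(k^{3n}T).$$
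By Prop. 1(a) and (4), two models in the same cell assign each outcome probabilities that differ by at most $\gamma=1/(k^nT)$. Let $\bar P$ be the law of $O_t$ given $\Theta,\pi_t,\mathcal H_t$. Bounding KL by the $\chi^2$-divergence gives
$$I(M;O_t\mid\Theta,\pi_t,\mathcal H_t)\le\gamma\,\mathbb E\sum_{v:\bar P(v)>0}\frac{|P_M^{\pi_t}(v)-\bar P(v)|}{\bar P(v)}\le2k^n\gamma=\frac2T.$$
Hence $\sum_tI_t\le d\log(k^{3n}T)+2$, which proves the Bayesian bound.

For fixed $T$ there are finitely many deterministic algorithms that use deterministic policies, and their regrets are bounded. The Bayesian bound holds for every finitely supported prior. The minimax theorem therefore gives a mixture of these algorithms that meets the bound for every $M$. ∎

### A.4 Regret of CAUSAL-ELIM

Put $\Lambda=|\mathbb S|k^n/\eta$ and $\delta=T^{-1/5}$. The notation $O^*(\cdot)$ hides a factor $(\Lambda\log T)^{O(1)}$ with an absolute exponent. In particular $J$, $n$, $3^c$ and the constant in Thm. 2 are $O^*(1)$.

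Fix an exponent $a>0$. If $T\ge\Lambda^\kappa$ and $\kappa$ is a large enough absolute constant, then a term $O^*(T^{-a})$ is below any prescribed absolute constant. We use this fact finitely many times.

**Lemma 3.** With probability at least $1-1/T$, the pilot satisfies:

(i) $\hat Q[D]=(1+O^*(\delta))\,Q[D]$ for all $D\in\overline{\mathbb C}$, and $\hat P^\pi=(1+O^*(\delta))P^\pi$ for all $\pi$, entrywise;

(ii) for some $\beta\in\mathbb R^r$ and all $j$, $\;q_j/\hat q_j-1=a_j^\top\beta+O^*(\delta^3)$.

*Proof.* By Hoeffding's inequality, with the stated probability all pilot frequencies are within $O^*(\delta)$ of their means. Then $\hat P^{u_{\mathcal S}}$ is within $O^*(\delta)$ of $P^{u_{\mathcal S}}\ge\eta$. By (5), the first claim of (i) holds for $D\in\mathbb C$.

Follow $\max_x|\log(\hat Q[R]/Q[R])|$ along a derivation. Deleting a sink does not increase it, by (1). Deleting a component $D$ multiplies it by at most $1+2|D|\le3^{|D|}$, by (2) and (3). The total factor is at most $3^c$, which proves the claim on $\overline{\mathbb C}$. The claim about $\hat P^\pi$ follows from (4).

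Part (ii) follows from Thm. 2, since $\hat q_j\ge q_j/2\ge\eta/2$. ∎

Condition on such a pilot from now on. The vectors $a_j$ span $\mathbb R^r$, and each $j$ has positive weight under some uniform policy. So $F_\mu$ is positive definite.

**Lemma 4.** Suppose that phase $\ell$ fits within the horizon. Given the earlier phases, with probability at least $1-2N_\ell/T$ every policy in $\Pi_\ell$ has its value estimated to within $\varepsilon_\ell$.

*Proof.* Write $N=N_\ell\le T$ and $\lambda=\log(2JT/N)$, so that $1\le\lambda=O^*(1)$.

*Step 1: the design.* Moving mass from $\mu$ toward any $\pi\in\Pi_\ell$ cannot increase $\log\det F_\mu$. Also $F\succeq F_\mu$. Hence
$$\mathrm{tr}(F^{-1}F(\pi))\le\mathrm{tr}(F_\mu^{-1}F(\pi))\le\sum_{\pi'}\mu(\pi')\,\mathrm{tr}(F_\mu^{-1}F(\pi'))\le r/N.\tag{12}$$

*Step 2: the empirical tables.* For $\alpha=(\mathcal S,C,x)$, let $n_\alpha$ count this phase's episodes of scope $\mathcal S$ with $Pa(C)=x$. Put $\nu_\alpha=\mathbb E\,n_\alpha$ and $e_\alpha=n_\alpha/\nu_\alpha-1$. Then $\eta N_0\le\nu_\alpha\le T$ and $\hat\nu_\alpha=(1+O^*(\delta))\nu_\alpha$.

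For fixed $(\mathcal S,C)$, regard $\nu$ as a measure on $\Omega_{Pa(C)}$. Let $E_{\preceq V}$ and $E_{\prec V}$ be conditional expectations under this measure, given the indicated coordinates. The operator
$$\Gamma=\sum_{V\in C}(E_{\preceq V}-E_{\prec V})$$
is an orthogonal projection in $L^2(\nu)$, and it annihilates constants.

The numbers $(E_{\preceq V}e)_\alpha$ and $(E_{\prec V}e)_\alpha$ are the relative errors of the counts of prefixes of $x$. Each such count is a sum of independent indicators with mean at least $\nu_\alpha$. By Bernstein's inequality, with probability at least $1-1/T$ all these errors are $O^*(\nu_\alpha^{-1/2})$.

By (5), the empirical conditional frequency of $x_V$ equals its true value times $(1+E_{\preceq V}e)/(1+E_{\prec V}e)$. Multiplying over $V\in C$ gives
$$\tilde Q_\alpha/q_\alpha=1+(\Gamma e)_\alpha+O^*(1/\nu_\alpha).$$
Together with Lem. 3, this yields
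$$\frac{\tilde Q_\alpha}{\hat q_\alpha}-1=a_\alpha^\top\beta+\frac{\nu_\alpha}{\hat\nu_\alpha}(\Gamma e)_\alpha+\zeta_\alpha,\qquad\zeta_\alpha=O^*\big(\delta^3+\delta\nu_\alpha^{-1/2}+\nu_\alpha^{-1}\big).$$
In particular,
$$\sum_\alpha\hat\nu_\alpha\zeta_\alpha^2=O^*(T\delta^6+\delta^2+1/N_0)=O^*(T^{-1/5}).\tag{13}$$

*Step 3: a single entry.* Fix $j$. Put $f_\alpha=a_j^\top F^{-1}a_\alpha$ and
$$\sigma_j^2=a_j^\top F^{-1}a_j=\sum_\alpha\hat\nu_\alpha f_\alpha^2.$$
These quantities are fixed before the phase is sampled. By the definition of $\hat\beta$,
$$a_j^\top(\hat\beta-\beta)=\sum_\alpha\nu_\alpha f_\alpha(\Gamma e)_\alpha+\sum_\alpha\hat\nu_\alpha f_\alpha\zeta_\alpha.$$
By (13) and Cauchy–Schwarz, the second sum is $\sigma_jO^*(T^{-1/10})$.

Since $\Gamma$ is self-adjoint and annihilates constants, the first sum equals $\sum_\alpha n_\alpha(\Gamma f)_\alpha$. This is a sum over independent episodes. An episode of scope $\mathcal S$ contributes one term $(E_{\preceq V}-E_{\prec V})f$ for each $V\in C\in\mathbb C_{\mathcal S}$.

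By (5), this term has mean zero given *all* earlier variables of the episode, whichever policy is played. The terms are therefore uncorrelated, even across different components. The total variance is
$$\sum_\alpha\nu_\alpha(\Gamma f)_\alpha^2\le\sum_\alpha\nu_\alpha f_\alpha^2\le1.01\,\sigma_j^2.$$
Also $|f_\alpha|\le\sigma_j/\sqrt{\hat\nu_\alpha}$, so each episode contributes at most $\sigma_jO^*(\delta)$ in absolute value. By Bernstein's inequality, the first sum has absolute value at most $\sigma_j(\sqrt{2.02\lambda}+O^*(\delta))$, except with probability $2e^{-\lambda}$.

Take a union bound over $j$ and include the event of Step 2. With probability at least $1-2N/T$,
$$|a_j^\top(\hat\beta-\beta)|\le2\sigma_j\sqrt\lambda\qquad\text{for all }j.$$

*Step 4: all policies.* On this event, Lem. 3 gives
$$|q_j^+/q_j-1|\le2.1\,\sigma_j\sqrt\lambda+O^*(\delta^3).$$
These relative errors are $O^*(\delta)$. Indeed, $F\succeq\hat\nu_\alpha a_ja_j^\top$ for any $\alpha$ with entry $j$, so $\sigma_j^2\le1/\hat\nu_\alpha$. By (4), the error in the value of $\pi\in\Pi_\ell$ is therefore at most
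$$1.1\sum_jp_j^\pi|q_j^+/q_j-1|\le2.5\sqrt\lambda\sum_j\hat p_j^\pi\sigma_j+O^*(T^{-3/5}).$$
By Cauchy–Schwarz, (6) and (12),
$$\sum_j\hat p_j^\pi\sigma_j\le\sqrt{m\,\mathrm{tr}(F^{-1}F(\pi))}\le\sqrt{mr/N}.$$
The remainder $O^*(T^{-3/5})$ is at most $\frac12T^{-1/2}\le\frac12\sqrt{mr\lambda/N}$. So the error is at most $\varepsilon_\ell$. ∎

**Proof of Thm. 3.** Failure of the pilot contributes at most $1$ to the regret. The pilot, the uniform policies and the rounding of $N_\ell\mu$ account for $O^*(T^{2/5})$ episodes.

Put $\varepsilon_0=1$. Let $\tau$ be the first completed phase in which the conclusion of Lem. 4 fails, with $\tau=\infty$ if there is none. For $\ell\le\tau$, an optimal policy belongs to $\Pi_\ell$, and every member of $\Pi_\ell$ is within $4\varepsilon_{\ell-1}$ of optimal. The sets $\Pi_\ell$ decrease, so all later active policies are within $4\varepsilon_{\tau-1}$ of optimal.

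Since $P(\tau=\ell)\le2N_\ell/T$, we obtain
$$R(T,M)\le O^*(T^{2/5})+\sum_{\ell\ge1:\,N_{\ell-1}\le T}\Big(4\varepsilon_{\ell-1}N_\ell+\frac{2N_\ell}T\cdot4\varepsilon_{\ell-1}T\Big).$$
The term $\ell=1$ is $O^*(T^{2/5})$. The other terms sum to
$$72\sqrt{mr}\sum_{\ell\ge1:\,N_\ell\le T}\sqrt{N_\ell\log(2JT/N_\ell)}=O\big(\sqrt{mrT\log J}\big),$$
because $N_\ell$ doubles with $\ell$. Finally, $r\le c^2d$, and the $O^*(T^{2/5})$ terms total at most $\sqrt T$. ∎

### A.5 Lower Bound

**Proof of Thm. 4.** The c-collection of the problem consists of $\{Y\}$ and the components of $\mathbf V_{\preceq W}$. The latter are derived from components of $\mathcal G$, and $b(\{Y\})\le2k$. This gives the bound on the dimension.

*A linear family of SCMs.* Apply the construction in Prop. 1(b) to the components of $\mathcal G$. Set $t_i=0$ unless the last variable of $D_i$ is $W$. No two of the remaining $D_i$ are disjoint, so (9) becomes
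$$Q[\mathbf V]=|\Omega_{\mathbf V}|^{-1}\Big(1+\sum_it_i\psi_i\Big).$$
These $d_W$ functions $\psi_i$ are linearly independent. Indeed, for small $t$ the table $Q[\mathbf V]$ determines $\theta$ by (1)–(3), and $\theta$ determines $t$.

By (8), the $\psi_i$ with $D_i=D$ span the functions of $x_{Pa(D)}$ that sum to zero over each sink of $D$. The span of all the $\psi_i$ is therefore the tensor product of two spaces. One consists of the zero-sum functions of $x_W$. The other is a space $\mathcal E$ of functions of the context $z=x_{\prec W}$, of dimension $d'=d_W/(k_W-1)$.

Let $\chi_1,\dots,\chi_{d'}$ be an orthonormal basis of $\mathcal E$ under the uniform measure. The space $\mathcal E$ is invariant under permutations of the values of each variable, and these permutations act transitively on contexts. Hence $\sum_i\chi_i(z)^2$ is constant, and equals $d'$.

Choose $g:\Omega_W\to\mathbb R$ with uniform mean $0$, mean square $1$ and $|g|\le\sqrt{3/2}$. For example, let $g$ take two opposite values on $\lfloor k_W/2\rfloor$ points each, and vanish on any remaining point. For $\sigma\in\{\pm1\}^{d'}$ put
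$$f_\sigma=\sum_i\sigma_i\chi_i,\qquad\epsilon=\frac1{16\sqrt T},\qquad P_\sigma=|\Omega_{\mathbf V}|^{-1}\big(1+\epsilon f_\sigma(z)g(x_W)\big).$$
For large $T$, we have $|\epsilon f_\sigma g|\le1/2$, and each $P_\sigma$ is generated by an SCM in the family above.

Label the values of $X$ by $\pm1$, and let $P(Y=1\mid X,W)=\frac12+\frac14Xg(W)$. These models are $\eta$-positive for an $\eta$ that does not depend on $T$. In each of them $z$ is uniform, and the mean reward given $z$ and $X$ is $\frac12+\frac\epsilon4Xf_\sigma(z)$.

*Regret under a uniform prior on $\sigma$.* For each $z$ we have $\mathbb Ef_\sigma^2=d'$ and $\mathbb Ef_\sigma^4\le3d'^2$. Hölder's inequality gives $\mathbb E|f_\sigma|\ge\sqrt{d'/3}$.

Flipping one $\sigma_i$ changes the law of an episode by at most $8\epsilon^2$ in $\chi^2$-divergence, and hence in KL divergence. So $I(\sigma_i;\mathcal H_t)\le8T\epsilon^2=1/32$. By Pinsker's inequality, $\bar\sigma_i=\mathbb E[\sigma_i\mid\mathcal H_t]$ satisfies $\mathbb E\bar\sigma_i^2\le1/16$.

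The current context $z_t$ is independent of $(\sigma,\mathcal H_t)$. Therefore
$$\mathbb E[X_tf_\sigma(z_t)]\le\mathbb E\Big|\sum_i\bar\sigma_i\chi_i(z_t)\Big|\le\frac{\sqrt{d'}}4.$$
The optimal policy plays the sign of $f_\sigma(z)$. The average regret is thus at least
$$\frac{T\epsilon}4\Big(\frac1{\sqrt3}-\frac14\Big)\sqrt{d'}\ge\frac{\sqrt{d'T}}{200}.$$
Some $\sigma$ attains this bound, and $d'\ge d_W/k$. ∎

## B Related Work on Model Dimension and Regret

The identities (1)–(3) go back to Tian and Pearl [3]. Drton and Richardson [6] parameterized binary bidirected models by connected sets, and Evans and Richardson [4] extended this to nested Markov models. When $\mathbb C$ consists of the components of $\mathcal G$, our closure is their family of intrinsic sets, and $b(C)$ is their head-and-tail count. Evans [5] proved that latent variable models attain this dimension, by perturbing the uniform distribution with zero-sum functions. Prop. 1 adapts these ideas to arbitrary c-collections.

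Kang and Tian [7] studied polynomial constraints on sets of interventional distributions. The fact that a reduction preserves the closure is also a form of the completeness of identification from experiments [8], where positivity is known to be needed [9].

Causal bandit algorithms share samples between interventions through the parents of the reward [10], through d-separators [11], or through common conditional distributions [1, 12]. The closest regret bounds to ours are Thms. 1 and 3 of [1]. We know of no earlier regret bound in terms of the dimension left by the nonlinear equalities among c-factors.

The statistical tools also have precedents. The proof of Thm. 1 follows the information-theoretic analysis of Thompson sampling [13], with quantization as in [14]. Its Cauchy–Schwarz step is a decoupling argument of the kind used in [15], and $K$ acts as a coverability coefficient [16]. CAUSAL-ELIM uses optimal design [17] within phased elimination [18], with confidence levels in the style of [19].

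Thms. 2 and 3 go beyond these methods in two ways. First, the general bounds of [15, 16] multiply an exploration complexity by an estimation complexity, as Thm. 1 does, whereas Thm. 3 pays for the dimension only once. Second, optimal design gives a $\sqrt{dT}$ rate for linear models, and c-collections are not linear. Thm. 2 shows that they are linear up to a third-order error in a space of dimension at most $c^2d$, which is accurate enough for a pilot of negligible cost.
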